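# The price of a fixed sequence when jobs have minimum success probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm with a single machine decides at time zero which jobs to accept. The processing times are independent random variables, and each accepted job must meet its due date with a given minimum success probability. Van den Akker and Hoogeveen maximize the number of accepted jobs when the processing order is fixed at time zero as well. We ask how many more jobs can be accepted if the firm may choose each next job after seeing how long the previous ones took. Preemption is not allowed, and neither the due dates nor the probabilities are relaxed.

We answer this question up to constant factors for their four classes of processing times, assuming that all minimum success probabilities lie in [3/4, 1). If the due dates and the probabilities are agreeable, then resequencing gains at most a constant factor. Otherwise the gain is unbounded. If no job asks for a probability above 1 − δ, and L = ln(1/δ), then the largest possible factor is:

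- Θ(log log L) for gamma distributions with integral shapes and a common scale, and for negative binomial distributions with any fixed common success parameter;
- Θ(log L) for normal distributions whose standard deviations are positive and at most their means, conditioned on being positive;
- Θ(L / log L) for nonnegative, equally disturbed processing times.

For general stochastically ordered processing times, in contrast, the factor can equal the number of jobs, even with equal minimum success probabilities.

**Keywords.** Scheduling, single machine, number of late jobs, stochastic processing times, minimum success probability, adaptivity gap.

## 1 Introduction

A repair shop that tells a customer 'it will almost certainly be ready on Friday' has promised a day and a likelihood. It has not promised to do its work in any particular order. If Monday's first repair takes all day, then the shop will rearrange the rest of the week. Does this freedom allow it to take on more customers?

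We study this question on a single machine that is available from time zero onwards. There are $n$ jobs $J_1,\dots,J_n$. Job $J_j$ has a random processing time $\pi_j$, a deterministic due date $d_j$, and a minimum success probability $y_j$. The processing times are independent. Each job is accepted or rejected at time zero. An accepted job must be *stochastically on time*, which means that it is completed by $d_j$ with probability at least $y_j$. The goal is to accept as many jobs as possible.

The deterministic problem is solved by the algorithm of Moore and Hodgson (Moore, 1968). A chance-constrained version was proposed by Balut (1973) and shown to be NP-hard by Kise and Ibaraki (1983). Van den Akker and Hoogeveen (2004) study gamma distributed, negative binomial distributed, equally disturbed, and normally distributed processing times. They reduce the first two classes to the deterministic problem. They solve the other two, the last one in pseudo-polynomial time, when the instance is *agreeable*: the jobs can be numbered such that $d_1\le\dots\le d_n$ and $y_1\ge\dots\ge y_n$. Trietsch and Baker (2008) give a polynomial algorithm for all stochastically ordered processing times. In all of this work, a solution is one fixed sequence.

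The ratio between the best adaptive and the best nonadaptive solution is known as the *adaptivity gap*. Dean, Goemans and Vondrák (2008) show that it is bounded by a constant for the stochastic knapsack problem. Their objective is an expected total value, so that one item can make up for another, whereas we must keep each promise separately. Individual guarantees under flexible priorities are studied by Hou, Borkar and Kumar (2009) for packets with a common deadline, and by Alptekinoğlu, Banerjee, Paul and Jain (2013) for customers who share one inventory. We know of no earlier bound on the number of additional jobs that resequencing makes acceptable.

We determine the order of this gap for each of the four classes, under the assumptions listed in the abstract and made precise in Section 2. Agreeability, which was introduced to make a dynamic programming algorithm work, turns out to keep the gap bounded in every class. Without it, the classes separate. The gamma and negative binomial distributions gain a triple logarithm of the inverse risk, the normal distribution gains a double logarithm, and equally disturbed processing times gain almost a single one. We have not tried to optimize the constants, and some of them are large.

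Section 2 contains the definitions, the main theorem, and two lemmas. In Section 3 we prove the upper bounds, one class at a time. In Section 4 we construct matching instances. In Section 5 we show that stochastic ordering alone gives no nontrivial bound, and Section 6 contains some open questions.

## 2 Sequences and policies

We call $\delta_j=1-y_j$ the *risk* of $J_j$ and $\ell_j=\ln(1/\delta_j)$ its *level*. Throughout the paper we assume that $0<\delta_j\le 1/4$, so that $\ell_j>1$.

A *policy* for a set $E$ of jobs executes all of them, without preemption. Whenever the machine becomes free, it selects the next job, using the processing times observed so far and its own random numbers. Idle time does not help, so we exclude it. Let $S_j$ and $C_j$ denote the starting and completion time of $J_j$. We will often use that $\pi_j$ is independent of everything that is known when $J_j$ starts.

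**Definition 2.1** *A set $E$ is adaptively feasible if some policy for $E$ satisfies $P(C_j>d_j)\le\delta_j$ for all its jobs. ADAPT is the largest cardinality of such a set. FIX is the largest cardinality that can be achieved by a fixed sequence.*

Each job in an adaptively feasible set is stochastically on time when executed alone. We disregard instances with ADAPT $=0$, so that FIX $\ge1$, and we call ADAPT/FIX the *gap*. The four classes are as follows.

- **Gamma.** $\pi_j$ has a gamma distribution with positive integral shape $p_j$ and a common scale.
- **Negative binomial.** $\pi_j$ is the number of trials needed for $p_j\ge1$ successes, with a common success probability $r\in(0,1)$.
- **Equally disturbed.** $\pi_j=p_j+\xi_j\ge0$, where $p_j$ is deterministic and the $\xi_j$ are identically distributed.
- **Normal.** $\pi_j$ has the distribution $N(p_j,\sigma_j^2)$ conditioned on being positive, where $0<\sigma_j\le p_j$.

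Van den Akker and Hoogeveen treat negative realizations of a normal variable as negligible. We remove them, so that a policy cannot profit from time running backwards.

**Theorem 2.2** *Assume that $3/4\le y_j<1$ for all jobs. In each of the four classes, the gap of an agreeable instance is at most an absolute constant. The supremum of the gap over all instances with levels at most $L$ grows as in Table 1 when $L\to\infty$.*

| Class | Agreeable | Arbitrary |
|---|---|---|
| Gamma | $O(1)$ | $\Theta(\log\log L)$ |
| Negative binomial, $r$ fixed | $O(1)$ | $\Theta(\log\log L)$ |
| Normal | $O(1)$ | $\Theta(\log L)$ |
| Equally disturbed | $O(1)$ | $\Theta(L/\log L)$ |

*Table 1: The worst-case gap. The upper bounds do not depend on $r$.*

All our fixed sequences are obtained by sampling jobs and then deleting the ones that are in trouble. This is the standard method of alteration; see Bansal, Korula, Nagarajan and Srinivasan (2012) for its use in packing problems.

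**Lemma 2.3** *Let $B$ be a set of jobs. Let $c_{ij}\in[0,\infty]$ be such that $J_j$ is stochastically on time in any fixed sequence of jobs from $B$ in which its predecessors satisfy $\sum_i c_{ij}<1$. Let $M\ge1$, and let $\prec$ be a possibly random order of $B$ with*
$$P\Big(\sum_{i\prec j}\min\{c_{ij},1\}\le M\Big)\ge\alpha\qquad\text{for all } j\in B.$$
*Then* FIX $\ge\alpha|B|/(4M)$.

**Proof.** Mark each job independently with probability $1/(2M)$. Keep a marked job $J_j$ if the sum of $\min\{c_{ij},1\}$ over its marked predecessors is less than 1. The kept jobs form a feasible sequence in the order $\prec$. By Markov's inequality, each job is kept with probability at least $\alpha/(4M)$. ∎

We say that $J_i$ *blocks* $J_j$ if $i\ne j$ and $P(\pi_i+\pi_j>d_j)>\delta_j$. No feasible sequence puts a job behind one of its blockers. A policy may do so, but the next lemma limits how often. Let $F_j$ be the distribution function of $\pi_j$, and let $\nu_j$ be the number of blockers of $J_j$ that are executed before it.

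A log-concave density has a log-concave distribution function and a log-concave survival function (Bagnoli and Bergstrom, 2005). The same holds for probability mass functions on the integers, because convolution preserves log-concavity (Keilson and Gerber, 1971). Hence, the lemma applies to the gamma, negative binomial, and normal classes.

**Lemma 2.4** *Suppose that $F_j$ is log-concave; if all processing times and due dates are integral, then log-concavity on the integers suffices. Consider a policy with $P(C_j>d_j)\le\delta_j$, and let $M$ be a positive integer.*

*(i) We have $P(\nu_j\ge M)\le\delta_j+1/M$.*

*(ii) If $F_j(d_j-a)=y_j<F_j(d_j)$, then $P(S_j\ge Ma)\le\delta_j+1/M$.*

**Proof.** Put $u(x)=F_j(d_j-x)/F_j(d_j)$ for $x\ge0$, and put $c=1-y_j/F_j(d_j)$. Then $0\le c\le\delta_j$ and $\mathbb E u(S_j)\ge1-c$. Since $u$ is log-concave with $u(0)=1$, we have $u(x+x')\le u(x)u(x')$.

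(i) We may assume that $J_j$ has a blocker. Let $c'$ be the minimum of $1-\mathbb Eu(\pi_i)$ over its blockers, so that $c'>c$. Let $V_i$ be the product of $u(\pi_h)$ over the jobs executed before $J_i$. Then $V_j\ge u(S_j)$, and
$$1-V_j=\sum_{i\text{ before }j}V_i\,(1-u(\pi_i)).$$
Both $V_i$ and the event that $J_i$ precedes $J_j$ are determined when $J_i$ starts, and $V_i\ge V_j$ on this event. Taking expectations gives $c\ge\mathbb E[1-V_j]\ge c'\,\mathbb E[\nu_jV_j]$. Therefore $\mathbb E[\nu_jV_j]\le1$, and
$$P(\nu_j\ge M)\le\mathbb E[1-V_j]+\mathbb E[\nu_jV_j]/M\le c+1/M.$$

(ii) Now $u(a)=1-c<1$. If $S_j\ge Ma$, then $u(S_j)\le(1-c)^M\le1/(1+Mc)$. Markov's inequality for $1-u(S_j)$ gives $P(S_j\ge Ma)\le c+1/M$. ∎

## 3 Upper bounds

In this section we fix an adaptively feasible set $E$ of maximum cardinality and a policy that keeps all its promises. All jobs mentioned belong to $E$, and all levels are at most $L$, where we take $L\ge4$.

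### 3.1 Gamma and negative binomial distributed processing times

In the gamma case we scale time such that the scale parameter is 1. In the negative binomial case we round the due dates down to integers. Job $J_j$ then consists of $p_j$ *units*, whose durations are independent exponential or geometric variables. We may assume that the jobs take their units consecutively from one infinite sequence with durations $x_1,x_2,\dots$.

Let $N(d)$ be the number of units in this sequence that are finished by time $d$. Let $U_j$ be the number of units used up to the completion of $J_j$. Then $J_j$ is late if and only if $N(d_j)<U_j$.

To treat both cases together, we put $\mu=\rho=\gamma=1$ in the gamma case, and
$$\mu=r,\qquad\rho=r/(1-r),\qquad\gamma=-\ln(1-r)$$
in the negative binomial case. In both cases $\mu\le\min\{1,\rho,\gamma\}$, $\rho\le\mu e^\gamma$, and $\mathbb EN(d)=\mu d$. If $H$ is a set of positive $k$-vectors with coordinate sum at most $d$, then
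$$P\big((x_1,\dots,x_k)\in H,\ N(d)=k\big)=e^{-\gamma d}\rho^k|H|,\tag{1}$$
where $|H|$ denotes the volume or the number of integral points, respectively. In particular, $P(N(d)=k)\le e^{-\gamma d}(\rho d)^k/k!$.

Following Van den Akker and Hoogeveen, we define the adjusted due date $D_j$ as the largest integer $D$ with $P(N(d_j)<D)\le\delta_j$. In a fixed sequence, $J_j$ is stochastically on time if and only if $U_j\le D_j$. We first bound the extent to which a policy can overbook these adjusted due dates.

**Lemma 3.1** *For each positive integer $D$, the jobs with $D_j<D$ satisfy $\sum p_j=O(D\log\log L)$. If the instance is agreeable, then they satisfy $\sum p_j\le208D$.*

**Proof.** First consider those with $\mu d_j\le150D$. The ones among them that finish on time contain at most $150D$ units in expectation. Since $y_j\ge3/4$, these jobs have $\sum p_j\le200D$.

For each remaining job, put $z_j=\rho d_j/D>150$. The job is late if $N(d_j)=0$, and $D_j<D$. Hence,
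$$e^{-\gamma d_j}\le\delta_j<e^{-\gamma d_j}\sum_{k<D}\frac{(z_jD)^k}{k!}\le e^{-\gamma d_j}(ez_j)^D.\tag{2}$$
Write $v=\mu d_j/D>150$. Since $\gamma d_j/D\ge\max\{v,150\gamma\}$, we have $\ln(ez_j)\le1+\gamma+\ln v\le\gamma d_j/(2D)$. Thus (2) gives
$$\gamma d_j/2\le\ell_j\le\gamma d_j.$$
It follows that the values $z_j$ lie within a factor $2L$ of each other. In an agreeable instance they lie within a factor 2, because $i<j$ implies $\gamma d_j/2\le\ell_j\le\ell_i\le\gamma d_i$.

We form groups by repeatedly taking the smallest remaining value $z$ and collecting the jobs with $z\le z_j\le z^2$. There are $O(\log\log L)$ groups, and at most one in the agreeable case. It suffices to show that each group has $\sum p_j\le8D$.

Put $k=4D$ and $\lambda=\lfloor z/(4\rho)\rfloor$. Since $z/\rho=d_i/D>150$ for some job in the group, we have $\rho\lambda\ge z/8$. Moreover, $k\lambda\le d_j$ throughout the group. Let $Q$ be the probability measure under which $x_1,\dots,x_k$ are instead independent and uniform on $(0,\lambda]$, or on $\{1,\dots,\lambda\}$ in the discrete case.

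The event $U_j>k$ depends only on these $k$ durations and the random numbers of the policy. By (1),
$$\delta_j\ge P(U_j>k,\ N(d_j)=k)\ge e^{-\gamma d_j}(\rho\lambda)^k\,Q(U_j>k).$$
Together with (2), this yields
$$Q(U_j>k)\le\big(ez^2(8/z)^4\big)^D\le(4096e/150^2)^D<1/2.$$
In every realization, the jobs with $U_j\le k$ contain at most $k$ units. Taking expectations under $Q$, we find $\sum p_j\le2k=8D$. ∎

The lemma does not control long jobs with little room in front of them. For these we use blocking.

**Theorem 3.2** *In the gamma and negative binomial classes the gap is $O(\log\log L)$, and it is $O(1)$ for agreeable instances.*

**Proof.** Put $t_j=D_j-p_j+1\ge1$ and $c_{ij}=p_i/t_j$. A job is stochastically on time in a fixed sequence exactly when its predecessors have $\sum_i c_{ij}<1$. Order the jobs by nondecreasing $t_j$, and consider the predecessors of $J_j$.

Those with $p_i\ge t_j$ block each other. By Lemma 2.4(i) with $M=4$, the policy executes each of them among the first four of these jobs with probability at least $1/2$. Hence, there are at most eight of them.

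The other predecessors have $D_i=t_i+p_i-1<2t_j$. By Lemma 3.1, they contribute $O(\log\log L)$ to $\sum_i c_{ij}$, and at most 416 in the agreeable case. Now apply Lemma 2.3 with $\alpha=1$. ∎

For these two classes, Van den Akker and Hoogeveen compute FIX by running Moore-Hodgson's algorithm on the data $(p_j,D_j)$. The same algorithm therefore approximates ADAPT within the factors of Theorem 3.2.

### 3.2 Equally disturbed processing times

By moving the essential infimum of the disturbance into the deterministic parts, we may assume that $p_j\ge0$ and $\xi_j\ge0$. Let $T_k$ denote the sum of $k$ independent disturbances. Whichever jobs the policy selects, the next $k$ disturbances have a total that is distributed as $T_k$ and is independent of the past. A job that usually waits for a long time is thus exposed to many opportunities for a large delay, and each opportunity must have a small probability.

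Put $m=|E|$. We call a job *favored* if it occupies one of the first $m/384$ positions with probability greater than $1/192$. At most $m/2$ jobs are favored.

**Lemma 3.3** *Let $k$ and $K$ be positive integers with $88Kk\le m/384$. Suppose that $16k$ jobs that are not favored can be numbered such that $i<j$ implies $d_i\le d_j$ and $\delta_i\le K\delta_j$. Then* FIX $\ge k/8$.

**Proof.** Let $A$ contain the first $8k$ of these jobs, and let $B$ contain the others. Fix $j\in B$, and let $B_j=\{i\in B:i<j\}$. Put $\delta=\min\{K\delta_j,1/4\}$, which bounds the risk of each job in $A\cup B_j\cup\{j\}$.

If at most eight jobs in $B_j$ have $p_i>0$, then put $a_j=0$. Otherwise, by continuity, we can choose $a_j>0$ such that
$$\sum_{i\in B_j}\min\{p_i/a_j,1\}=8.\tag{3}$$
We claim that
$$q:=P(p_j+a_j+T_k>d_j)\le\delta_j.\tag{4}$$

Divide the first $88Kk$ positions into $88K$ windows of $k$ positions each. A window is *slow* if its disturbances add up to more than $d_j-p_j-a_j$. It is *open* if at least $7k$ jobs of $A$ are unprocessed when it begins. Let $H$ be the event that some window is both open and slow.

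We first bound $P(H)$ from above. Suppose that $H$ occurs and that $J_j$ is on time. Let $t_1$ be the last position of the first open and slow window. Let $t_2$ be the first position by which the executed jobs of $B_j$ have $\sum p_i\ge a_j$, where $t_2=0$ if $a_j=0$.

Job $J_j$ cannot come after position $\max\{t_1,t_2\}$, as it would then be late. By the end of this position, the elapsed time therefore includes $p_j$, other deterministic parts totalling at least $a_j$, and the disturbances of a slow window. This exceeds $d_j$, so all later jobs of $A\cup B_j$ are late. There are two cases.

- If $t_1\ge t_2$, then at least $6k$ of the $8k$ jobs in $A$ are late.
- If $t_1<t_2$, then the jobs of $B_j$ up to position $t_2$ contribute less than 2 to (3). The late jobs therefore contribute more than 6.

By Markov's inequality, each of these outcomes has probability at most $4\delta/3$. Adding the probability that $J_j$ is late, we find $P(H)\le11\delta/3\le11/12$.

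Next we bound $P(H)$ from below. The expected number of jobs of $A$ in the first $m/384$ positions is at most $k/24$, so each window is open with probability at least $23/24$. Hence, with probability at least $23/24-P(H)\ge1/24$, a given window is open and no earlier window is both open and slow. This event is determined before the window begins, and the window is then slow with probability $q$. Summing over the windows gives
$$88Kq/24\le P(H)\le11\delta/3.$$
Thus $q\le\delta/K\le\delta_j$, which proves (4).

Finally, put $c_{ij}=1/k+p_i/a_j$, where $0/0=0$ and $p/0=\infty$ for $p>0$. If the predecessors of $J_j$ in a fixed sequence have $\sum_i c_{ij}<1$, then there are at most $k-1$ of them, and their deterministic parts add up to at most $a_j$. By (4), $J_j$ is then stochastically on time. Since $\sum_{i\in B_j}\min\{c_{ij},1\}\le16$, Lemma 2.3 gives FIX $\ge8k/64$. ∎

**Theorem 3.4** *In the equally disturbed class the gap is $O(L/\log L)$, and it is $O(1)$ for agreeable instances.*

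**Proof.** Put $K=\lceil\sqrt L\,\rceil$. Split the jobs that are not favored into $G=\lceil L/\ln K\rceil$ groups, within each of which the risks differ by a factor of at most $K$. For an agreeable instance, take $K=G=1$ instead. In both cases, each group can be numbered as in Lemma 3.3, and some group has at least $m/(2G)$ jobs.

Put $k=\lfloor m/(40000(K+G))\rfloor$. If $k\ge1$, then Lemma 3.3 applies. Hence, FIX $\ge\max\{1,k/8\}$, and the gap is $O(K+G)$. ∎

### 3.3 Normally distributed processing times

Here we must control both the means and the variances of the predecessors of a job. Let $\Phi$ be the standard normal distribution function, and let $\bar\Phi=1-\Phi$.

Conditioning on positivity increases the probability of any event by a factor of at most 2, and it makes the variable stochastically larger. We can therefore write $\pi_i$ as an increasing function of a standard normal variable $Z_i$, with $\pi_i\ge\max\{0,p_i+\sigma_iZ_i\}$. The derivative of $\ln\Phi$ is less than 1 on $[0,\infty)$, and $\sigma_i\le p_i$. For $\theta\ge0$ this gives
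$$\mathbb Ee^{\theta\pi_i}=e^{\theta p_i+\theta^2\sigma_i^2/2}\,\frac{\Phi(p_i/\sigma_i+\theta\sigma_i)}{\Phi(p_i/\sigma_i)}\le e^{2\theta p_i+\theta^2\sigma_i^2/2}.\tag{5}$$

Define $a_j\in[0,d_j)$ by $F_j(d_j-a_j)=y_j$. This is the latest deterministic starting time that $J_j$ can tolerate. A job with $a_j=0$ must be first with probability one, so there is at most one such job. Since FIX $\ge1$, we may leave it out of our selection.

Write $d_j-a_j=p_j+z\sigma_j$. Then $z\ge0$ and $\delta_j\le2\bar\Phi(z)\le e^{-z^2/2}$, so that
$$d_j-p_j\le3\max\{a_j,\sigma_j\sqrt{\ell_j}\}.\tag{6}$$
Let $g_j(x)=P(x+\pi_j>d_j)$, and define
$$\kappa_j=\ln\frac{g_j(2a_j)}{\delta_j}\in(0,\ell_j],\qquad b_j=\frac{a_j^2}{\kappa_j},\qquad c_{ij}=\frac{4p_i}{a_j}+\frac{2\sigma_i^2}{b_j}.$$
The next lemma shows that $a_j$ and $b_j$ act as budgets for the mean and the variance.

**Lemma 3.5** *If the predecessors of $J_j$ in a fixed sequence have $\sum_i c_{ij}<1$, then $J_j$ is stochastically on time.*

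**Proof.** The function $\ln(g_j(x)/\delta_j)$ is concave and nondecreasing. It equals 0 at $a_j$ and $\kappa_j$ at $2a_j$. Hence, it is at most $\kappa_j$ between these two points, and at most $\kappa_j(x/a_j-1)$ elsewhere. With $\theta=2\kappa_j/a_j$, we obtain $g_j(x)\le\delta_je^{\theta x-\kappa_j}$ for all $x\ge0$. By (5), the probability that $J_j$ is late is at most $\delta_j\exp(\kappa_j(\sum_ic_{ij}-1))$. ∎

We now derive two limitations of the policy. For $a>0$, put
$$Y(a)=\sum_{i:\,S_i<8a}\min\{p_i/a,1\}.$$
The jobs that start before time $8a$ always have $\sum\min\{\pi_i,a\}\le9a$. Moreover, $\mathbb E\min\{\pi_i,a\}\ge\frac12\min\{p_i,a\}$, and $\pi_i$ is independent of $S_i$. Therefore
$$\mathbb EY(a)\le18.\tag{7}$$
For the variances we use an exponential change of measure, as is customary in the theory of large deviations.

**Lemma 3.6** *Let $\ell\ge40$ and $b>0$. If all jobs in a set $A$ have $\ell_i\ge\ell$ and $d_i^2\le\ell b$, then $\sum_{i\in A}\min\{\sigma_i^2,b\}\le30b$.*

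**Proof.** Put $s=\sqrt{\ell b}$ and $v_i=\min\{\sigma_i,\sqrt b\}$, and suppose that $\sum_A v_i^2>30b$. In a run of the policy, call a job of $A$ *leading* if the jobs of $A$ executed before it have $\sum v_i^2<9b$. This is known when the job starts. The sum $V$ of $v_i^2$ over the leading jobs lies in $[9b,10b]$.

Put $\theta=2s/(9b)$. Let $Q$ be the measure under which the mean of $Z_i$ is shifted to $\theta v_i$ whenever $J_i$ is leading. Its density with respect to $P$ is
$$R=\exp\sum_{i\text{ leading}}\big(\theta v_iZ_i-\theta^2v_i^2/2\big).$$
The square $R^2$ equals $e^{\theta^2V}$ times the corresponding density for $2\theta$. Hence, $\mathbb E_PR^2\le e^{10\theta^2b}\le e^{\ell/2}$.

Since $\pi_i\ge v_iZ_i$, the leading jobs take at least $\sum v_iZ_i$ time. Under $Q$, this sum is $\theta V\ge2s$ plus a martingale term with mean zero and variance at most $10b$. By Chebyshev's inequality, it is at least $s$ with probability at least $1-10/\ell\ge3/4$. In that case, all other jobs of $A$ start at or after time $s$.

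These other jobs always carry at least two thirds of $\sum_Av_i^2$. By averaging, some $i\in A$ has $Q(S_i\ge s)\ge1/2$. On the other hand, $P(S_i\ge s)\le\delta_i\le e^{-\ell}$, because $d_i\le s$. The Cauchy-Schwarz inequality gives
$$1/4\le Q(S_i\ge s)^2\le P(S_i\ge s)\,\mathbb E_PR^2\le e^{-\ell/2},$$
which is a contradiction. ∎

**Lemma 3.7** *Suppose that a set $B$ of jobs with $a_j>0$ can be numbered such that $i<j$ implies $d_i\le d_j$ and $\ell_i\ge\ell_j/2$. Then* FIX $=\Omega(|B|)$.

**Proof.** Call $J_j$ *tight* if $a_j<\sigma_j\sqrt{\ell_j}$, and *loose* otherwise. Split the loose jobs into four sets according to $\lfloor\log_2a_j\rfloor$ modulo 4. At the loss of a factor 5, we may assume that $B$ is one of these four sets or the set of tight jobs.

We order loose jobs by nondecreasing $\lfloor\log_2a_j\rfloor$, breaking ties by index. We order tight jobs as they are executed in one random run of the policy. By Lemmas 2.3 and 3.5, it suffices to show for each $j\in B$ that, with probability at least $1/8$, both
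$$\Sigma_1=\sum_{i\prec j}\min\{p_i/a_j,1\}\qquad\text{and}\qquad\Sigma_2=\sum_{i\prec j}\min\{\sigma_i^2/b_j,1\}$$
are bounded by absolute constants.

*The means.* In the loose case, $i\prec j$ implies $a_i<2a_j$. Lemma 2.4(ii) with $M=8$ then gives $P(S_i<16a_j)\ge5/8$. Applying (7) with $a=2a_j$, we obtain $\Sigma_1\le58$.

In the tight case, Lemma 2.4 and (7) show that the events $S_j\ge8a_j$, $\nu_j\ge8$, and $Y(a_j)>144$ have probabilities at most $3/8$, $3/8$, and $1/8$. With probability at least $1/8$ none of them occurs, and we restrict attention to such a run. In both cases we now have $\Sigma_1\le144$.

*The variances.* If $\kappa_j<12000$, then $\sigma_i\le p_i$ implies $\Sigma_2\le12000\,\Sigma_1$, and we are done. Assume therefore that $\kappa_j\ge12000$.

We set aside the predecessors with $p_i>a_j/2$, of which there are at most 288. In the tight case we also set aside the predecessors that block $J_j$, of which there are at most seven. Let $A$ be the set of remaining predecessors. If it is not empty, let $J_h$ be its job with the largest index. We claim that
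$$\ell_h\ge\kappa_j/144\qquad\text{and}\qquad d_h^2\le144\,\ell_hb_j.\tag{8}$$
Given (8), Lemma 3.6 applies to $A$ with $\ell=\ell_h/2$ and $b=288b_j$. This yields $\Sigma_2\le295+30\cdot288$, as required.

*Proof of (8) in the loose case.* If $\lfloor\log_2a_h\rfloor=\lfloor\log_2a_j\rfloor$, then $h<j$ by the tie-breaking rule. Otherwise $a_h<a_j/8$, and (6) gives $d_h\le p_h+3a_h<a_j<d_j$, so again $h<j$. Hence, $\ell_h\ge\ell_j/2\ge\kappa_j/2$. Furthermore, $d_h\le p_h+3a_h\le7a_j$, so that $d_h^2\le49\kappa_jb_j\le98\,\ell_hb_j$.

*Proof of (8) in the tight case.* A job $J_i\ne J_j$ with $\sigma_i^2>4b_j$ blocks $J_j$, because
$$P(\pi_i+\pi_j>d_j)\ge P(\pi_i\ge2a_j)\,g_j(2a_j)\ge\bar\Phi(\sqrt{\kappa_j})\,e^{\kappa_j}\delta_j>\delta_j.$$
Thus $\sigma_h^2\le4b_j$, and (6) gives $d_h-p_h\le6\sqrt{\ell_hb_j}$.

If $d_h\ge a_j$, then $p_h\le d_h/2$. It follows that $\kappa_jb_j=a_j^2\le d_h^2\le144\,\ell_hb_j$, which gives both parts of (8). If $d_h<a_j$, then $h<j$. Hence, $\ell_h\ge\kappa_j/2$ and $d_h^2<\kappa_jb_j\le2\ell_hb_j$. ∎

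In an agreeable instance, Lemma 3.7 applies to all jobs with $a_j>0$ together. In general, it applies to each of the $O(\log L)$ sets of such jobs with equal $\lfloor\log_2\ell_j\rfloor$. This proves the following result.

**Theorem 3.8** *In the normal class the gap is $O(\log L)$, and it is $O(1)$ for agreeable instances.*

## 4 Lower bounds for the non-agreeable case

For each class and each $n$, we construct $n$ identically distributed jobs that a policy can all accept, whereas a fixed sequence can accept at most two. In these instances, a customer who allows more time also demands more certainty. The risks are chosen so that no job can tolerate the third position in a fixed sequence. The policy usually executes a job in a much later position, but it moves the job forward when a delay threatens that particular due date.

For the first two constructions we use the *skipping rule*, where the jobs are numbered by increasing due date. When the machine becomes free at time $t$, start the unprocessed job of smallest index with $d_i\ge t$. If there is no such job, execute the remaining jobs in any order.

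**Theorem 4.1** *In the gamma class, and in the negative binomial class for each fixed $r$, there are instances with levels at most $L$ and gap $\Omega(\log\log L)$.*

**Proof.** We use the notation of Subsection 3.1. Let $d$ be a sufficiently large integer, which may depend on $r$ but not on $n$. Put
$$p_j=1,\qquad d_j=d^{\,3^j},\qquad\delta_j=\tfrac14(\rho d_j)^2e^{-\gamma d_j}.$$
For large $d$ we have $\delta_j\le1/4$ and $\ell_j\le\gamma d^{\,3^n}$. A job in the third or a later position of a fixed sequence is late with probability at least $P(N(d_j)\le2)>P(N(d_j)=2)\ge\delta_j$. Hence, FIX $\le2$.

Now use the skipping rule, and suppose that $J_j$ is late. Let $\tau_1<\dots<\tau_k$ be the completion times up to $d_j$, so that $N(d_j)=k$. At each of these times $J_j$ is still eligible. The jobs started at these times therefore have indices $i_1<\dots<i_k\le j$, and $x_h\le\tau_h\le d_{i_h}$ for each $h$. Summing (1) over all such index sets, we find
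$$P(C_j>d_j)\le e^{-\gamma d_j}\prod_{i\le j}(1+\rho d_i)\le e^{-\gamma d_j}(1+\rho)^jd_j^{3/2}.$$
This is at most $\delta_j$ if $4(1+\rho)^j\le\rho^2d^{\,3^j/2}$, which holds for all $j$ when $d$ is large. Thus ADAPT $=n$. Finally, take the largest $n$ with $\gamma d^{\,3^n}\le L$. ∎

**Theorem 4.2** *In the normal class there are instances with levels at most $L$ and gap $\Omega(\log L)$.*

**Proof.** Fix any $p\ge1$, and let $d$ be sufficiently large in terms of $p$. Put
$$p_j=p,\qquad\sigma_j=1,\qquad d_j=20^jd,\qquad\delta_j=e^{-d_j^2/5}.$$
A job in the third or a later position of a fixed sequence is late with probability at least $\bar\Phi(d_j/\sqrt3)$. This exceeds $\delta_j$ for large $d$, so FIX $\le2$.

Under the skipping rule, $J_1$ is late only if $\pi_1>d_1$. For $j\ge2$, consider the longest initial part of the schedule that consists of jobs with index less than $j$ that start by their due dates. Its last job $J_i$ starts by time $d_{j-1}$. Either $J_i$ ends after $d_j$, or $J_j$ comes next. Hence, $J_j$ is late only if $\pi_i+\pi_j>d_j-d_{j-1}=0.95\,d_j$ for some $i<j$. For large $d$ and all $j\ge1$, we obtain
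$$P(C_j>d_j)\le4j\,\bar\Phi\Big(\frac{0.95\,d_j-2p}{\sqrt2}\Big)\le2j\,e^{-(0.9\,d_j)^2/4}\le\delta_j.$$
Thus ADAPT $=n$, and the largest level is $400^nd^2/5$. ∎

In the equally disturbed class we are free to design the disturbance. We give it $n$ types of rare breakdowns, all of length nearly 1. Three breakdowns of type $j$ are just enough to make $J_j$ late. The length of the first breakdown then tells the policy which job is in danger, and there is still time to save it.

**Theorem 4.3** *In the equally disturbed class there are instances with levels at most $L$ and gap $\Omega(L/\log L)$.*

**Proof.** Put $\varepsilon=1/(32n^3)$ and $q_h=\varepsilon^{3n+h}$. For $h=1,\dots,n$, the disturbance equals $1-4^{-h}$ with probability $q_h$; we call this a breakdown of type $h$. Otherwise the disturbance is zero. Put
$$p_j=4^{-n}/(2n),\qquad d_j=3-\tfrac72\,4^{-j},\qquad\delta_j=q_j^3/2.$$
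In the third or a later position of a fixed sequence, $J_j$ is late with probability at least $q_j^3>\delta_j$. Hence, FIX $\le2$.

The policy executes the jobs in order of index, with one exception. If the first breakdown has type $h$ and $J_h$ has not been executed yet, then $J_h$ comes next.

The deterministic parts add up to $4^{-n}/2$. If at most two breakdowns occur up to the completion of $J_j$, then $C_j\le2+1/8\le d_j$. In particular, $J_j$ is on time whenever the first breakdown has type $j$. It is also on time if there are exactly three breakdowns in all and one has a type less than $j$, since the whole schedule then ends by $3-4\cdot4^{-j}+4^{-n}/2\le d_j$.

So $J_j$ is late only if there are at least four breakdowns, or if there are three of types at least $j$, one of which has a type greater than $j$. Since $\sum_{h\ge j}q_h\le2q_j$, we find
$$P(C_j>d_j)\le(2nq_1)^4+n^3(2\varepsilon q_j)(2q_j)^2=16n^4\varepsilon^4q_n^3+q_j^3/4\le\delta_j.$$
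Thus ADAPT $=n$, and the largest level is $12n\ln(32n^3)+\ln2$. ∎

Together with Theorems 3.2, 3.4, and 3.8, these constructions prove Theorem 2.2.

## 5 Stochastically ordered processing times

The result of Trietsch and Baker (2008) suggests that stochastic ordering might also suffice for a bounded gap in agreeable instances. This is false. The gap can reach the trivial upper bound $n$, and a single lottery at time zero is enough to achieve this.

**Theorem 5.1** *For each $n$ there is an instance with stochastically ordered two-point distributions and all $y_j=3/4$, in which* FIX $=1$ *and* ADAPT $=n$.

**Proof.** Let $\eta_1,\dots,\eta_n$ be probabilities that are proportional to $3^{-1},\dots,3^{-n}$ and add up to 1. Put $q=1/(4-2\eta_n)>1/4$ and $d_j=(n+1)2^j$. Let $\pi_j=d_j$ with probability $q$, and let $\pi_j=1$ otherwise. These distributions increase stochastically with $j$. A job that is not first in a fixed sequence is late with probability at least $q$, so FIX $=1$.

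The policy puts $J_i$ first with probability $\eta_i$ and executes the other jobs in order of index. If $i=j$, then $J_j$ is on time. Otherwise, since $\sum_{h<j}d_h+2\le d_j$, job $J_j$ is late only if it takes its long value, or if $i>j$ and $J_i$ takes its long value. Hence,
$$P(C_j>d_j)\le q\Big(1-\eta_j+\sum_{i>j}\eta_i\Big)\le q(1-\eta_j/2)\le1/4.\qquad∎$$

## 6 Concluding remarks

We have measured what a firm loses by fixing its sequence together with its promises. For the four classes defined in Section 2 and minimum success probabilities in $[3/4,1)$, it loses at most a constant factor if the instance is agreeable. Otherwise, the worst-case loss grows with the reliability that is demanded, at a rate that depends on the class. The growth is slow, and the instances that exhibit it use extremely small risks. For gamma and negative binomial processing times, this lends support to the use of Moore-Hodgson's algorithm even when resequencing is possible.

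Several questions remain. The first is to find the best constants for agreeable instances. The second is to extend the upper bounds to minimum success probabilities between $1/2$ and $3/4$, and to gamma distributions with nonintegral shapes. Finally, our policies never interrupt a job, and we do not know how much more can be promised when preemption is allowed.
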